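# Hidden concavity of the semiparametric likelihood for two-phase sampling

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex relaxation; EM algorithm; exponential family; maximum likelihood; missing data; misspecification; NP-hardness; two-phase sampling.

*MSC 2020:* Primary 62G05, 62D10; secondary 62J12, 90C25.

*Abstract:* The semiparametric likelihood for two-phase sampling can have spurious modes in arbitrarily large samples. We show that maximizing it over distributions carried by the observed covariates is NP-hard, even for logistic regression. Nevertheless, for every canonical exponential family regression and every choice of strata, letting mass escape from the observed covariates makes the problem concave. A root of the likelihood equations is therefore the global maximum whenever each stratum's fitted count is at least its number of unsampled units, and EM with a cap on imputation converges geometrically from every starting point. Under the model its limit is the exact maximum likelihood estimator with high probability. For categorical responses this holds for all covariate distributions, in dimension proportional to the sample size. A companion theorem covers continuous responses and zero sampling probabilities. For misspecified logistic models the same inequality between counts is a sharp threshold: beyond it, the likelihood ratio test declares pure noise significant with probability tending to one.

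## 1. INTRODUCTION

The large sample theory of maximum likelihood for two-phase designs describes the global maximizer of a likelihood that is not concave. A small example shows what can go wrong.

**Example 1** (Logistic regression with a spurious mode). Let $X=\pm1$ with $P(X=1)=0.9$, and let $\operatorname{logit}P(Y=1\mid X)=\theta X$, with true value $\theta_0=\log 9$. The response is recorded for $n$ units and the covariate for a random 5% of them. The law $G$ of $X$ is unknown. Put $s=\tanh(\theta/2)$ and $v=2G\{1\}-1$. Up to an additive constant, $n^{-1}$ times the log-likelihood tends to
$$0.05\{\phi(0.8,s)+\phi(0.8,v)\}+0.95\,\phi(0.64,sv),$$
where $2\phi(x,y)=(1+x)\log(1+y)+(1-x)\log(1-y)$. This is below $0.02$ on the line $s=0$ and above $0.07$ at $s=v=-0.8$. For large $n$ the likelihood thus has a second local maximum, at which the effect has the wrong sign.

The semiparametric maximum likelihood estimator (MLE) was developed by Breslow & Holubkov (1997), Scott & Wild (1997, 2001) and Lawless, Kalbfleisch & Wild (1999). Van der Vaart & Wellner (2001) proved consistency, and Breslow, McNeney & Wellner (2003) proved efficiency. Continuous first-phase data were treated by Song, Zhou & Kosorok (2009) and Tao, Zeng & Lin (2017).

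This theory is asymptotic and in fixed dimension. It does not tell us whether a computed root is the maximizer. Concavity is known when the problem reduces to ordinary logistic regression (Prentice & Pyke 1979), and for some biased sampling models without first-phase counts (Gilbert, Lele & Vardi 1999). The general guarantees for EM of Balakrishnan, Wainwright & Yu (2017) and Kunstner, Kumar & Schmidt (2021) are local or concern stationary points.

Our starting point is the distinction drawn by van der Vaart & Wellner (2001) between the *restricted* MLE, for which $G$ is carried by the observed covariates, and the *absolute* MLE, for which $G$ is arbitrary. The first is the one used in practice. The second may fail to exist, and mass that escapes from the data is a main obstacle in their consistency proof.

We show that this escaping mass is what makes the likelihood tractable. Admitting it gives a concave problem, a certificate of global optimality and a globally convergent algorithm (Theorems 1 and 2). Forbidding it gives an NP-hard problem (Theorem 3). Under the model no mass escapes, with high probability, even in dimensions where the MLE need not be consistent (Theorems 4 and 5). When the model is wrong enough for mass to escape, the restricted MLE creates false associations (Theorem 6).

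Two ingredients are borrowed. The pseudo-likelihood (5) below appears, in other parametrizations, in Cosslett (1981) and Scott & Wild (1997, 2001), where the estimator is found as a stationary point. Obtaining convexity by relaxing an equality in logarithmic coordinates is a device of geometric programming (Duffin, Peterson & Zener 1967).

Section 2 constructs the concave likelihood and Section 3 states the results. Examples are in Section 4, open problems in Section 5, and proofs in the Appendix.

## 2. THE MODEL AND A CONCAVE LIKELIHOOD

Let $X$ have an unknown distribution $G$ on an arbitrary space $\mathcal X$ with measurable points. Given $X=x$, let $Y$ have density
$$f_\theta(y\mid x)=\exp\{\theta'T(y,x)-b(\theta,x)\},\qquad\theta\in\Theta\subset\mathbb R^d,$$
relative to a measure $\nu$ on $\mathcal Y$. Let $\mathcal S_1,\dots,\mathcal S_J$ be nonempty measurable subsets of $\mathcal Y\times\mathcal X$. Of $n$ units, $m$ are observed completely and are labelled $i=1,\dots,m$. Each other unit reports an index $j$ with $(Y,X)\in\mathcal S_j$, and $M_j$ units report $j$. In two-phase sampling the $\mathcal S_j$ form a partition into strata, but we also allow them to overlap.

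Write $Q_j^*(x,\theta)=\int1_{\mathcal S_j}(y,x)f_\theta(y\mid x)\,d\nu(y)$ and $Q_j(\theta,G)=\int Q_j^*(x,\theta)\,dG(x)$. The log-likelihood is
$$\ell_n(\theta,G)=\sum_{i=1}^m\log\{f_\theta(Y_i\mid X_i)w_i\}+\sum_{j=1}^JM_j\log Q_j(\theta,G).$$
Here $w_i$ is $G\{X_i\}$ divided by the multiplicity of $X_i$ among the complete units; this division only changes a constant. It is understood that $b(\theta,\cdot)$ is finite $G$-almost everywhere.

Our deterministic results need two conditions.

**C1.** The set $\Theta^\circ=\{\theta:b(\theta,X_i)<\infty,\ i\le m\}$ is open, and $\Theta$ is its intersection with a closed convex set. There is no $v\ne0$ for which every function $v'T(\cdot,X_i)$ is $\nu$-almost everywhere constant.

**C2.** The function $\sum_{i\le m}\log f_\theta(Y_i\mid X_i)$ attains its maximum on $\Theta$.

For unconstrained logistic regression they say that the complete units have full rank and are not separated.

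We use the coordinates $\xi=(\theta,u)\in\Xi=\Theta\times\mathbb R^m$, where $nw_i=\exp\{u_i+b(\theta,X_i)\}$. The fitted counts and their total are
$$q_j(\xi)=\sum_{i\le m}\int1_{\mathcal S_j}(y,X_i)e^{u_i+\theta'T(y,X_i)}\,d\nu(y),\qquad q(\xi)=\sum_{i\le m}e^{u_i+b(\theta,X_i)}.$$
With the affine function $t(\xi)=n-n\log n+\sum_{i\le m}\{u_i+\theta'T(Y_i,X_i)\}$, set
$$\ell(\xi)=t(\xi)-q(\xi)+\sum_jM_j\log q_j(\xi).\tag{1}$$

Call $\xi$ *stationary* if $\ell(\xi)$ is finite and $\nabla\ell(\xi)'(\zeta-\xi)\le0$ for all $\zeta\in\Xi$. The equations for $u$ show that a stationary point has $q(\xi)=n$ and gives equal weights to tied covariates. At such points $\ell=\ell_n$. The restricted MLEs are thus the maximizers of $\ell$.

For $a\in[0,\infty)^J$ define
$$F(\xi,a)=t(\xi)-q(\xi)+\sum_j\{a_jq_j(\xi)+M_j\log(M_j/a_j)-M_j\},\tag{2}$$
omitting the logarithmic term when $M_j=0$. Since $\log x\le x-1$, we have $\ell\le F(\cdot,a)$, with equality at $\xi$ if $a=\bar a(\xi):=(M_j/q_j(\xi))_j$. Here $0/0=0$.

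For $0\le\tau<1$, let
$$\mathcal A_\tau=\Big\{a\ge0:\ \pi_a:=1-\sum_ja_j1_{\mathcal S_j}\ge\tau\Big\},\qquad\Phi_\tau(\xi)=\min_{a\in\mathcal A_\tau}F(\xi,a).\tag{3}$$
Each $a\in\mathcal A_\tau$ is a sampling design: a unit reports $j$ with probability $a_j1_{\mathcal S_j}(Y,X)$ and is complete with probability $\pi_a(Y,X)$. There is exactly one minimizer in (3) that has $a_j=0$ whenever $M_j=0$. We denote it by $a_\tau(\xi)$.

We call $\xi$ *$\tau$-certified* if $\bar a(\xi)\in\mathcal A_\tau$. In that case $\Phi_\tau(\xi)=\ell(\xi)$. For a partition the condition reads
$$M_j\le(1-\tau)\,q_j(\xi),\qquad j=1,\dots,J.\tag{4}$$

If $a\in\mathcal A_\tau$ and $\tau>0$, then $\max_uF(\theta,u,a)$ equals
$$L(\theta,a)=\sum_{i\le m}\log\frac{f_\theta(Y_i\mid X_i)}{s_a(X_i,\theta)}-\sum_jM_j\log a_j,\qquad s_a=1-\sum_ja_jQ_j^*,\tag{5}$$
plus a term free of $\theta$ and $a$. As a function of $\theta$, this is the conditional log-likelihood of Breslow & Cain (1988) for the design $a$.

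The *capped EM algorithm* passes from $\xi^k$ to $\xi^{k+1}$ in two steps.

STEP 1. With $a=a_\tau(\xi^k)$, impute $a_jq_j(\xi^k)$ complete units to $\mathcal S_j$, spread according to the current fit.

STEP 2. Fit the complete-data model to the real and imputed units. That is, maximize $t(\xi)+\sum_ja_j\nabla q_j(\xi^k)'\xi-q(\xi)$ over $\Xi$.

Ordinary EM uses $a=\bar a(\xi^k)$ and imputes $M_j$ units. For a partition, the only change is to impute $\min\{M_j,(1-\tau)q_j(\xi^k)\}$ units instead.

We measure progress by the Kullback–Leibler divergence between two fits,
$$B(\zeta,\xi)=q(\zeta)-q(\xi)-\nabla q(\xi)'(\zeta-\xi).$$
By C1, $q$ is strictly convex, so $B(\zeta,\xi)>0$ for $\zeta\ne\xi$.

## 3. MAIN RESULTS: CONCAVITY, EXACTNESS AND BREAKDOWN

The first two theorems assume nothing about how the data were generated.

**THEOREM 1** (Hidden concavity). *Assume C1–C2 and let $0\le\tau<1$.*

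*(i) The function $\Phi_\tau$ is concave and attains its maximum on $\Xi$. The maximizer is unique if $\tau>0$.*

*(ii) A $\tau$-certified point is stationary if and only if it maximizes $\Phi_\tau$. It then maximizes $\ell_n(\theta,G)$ over all $\theta\in\Theta$ and all distributions $G$. If $\tau>0$, it is the only absolute MLE and the only restricted MLE.*

*(iii) Suppose the $\mathcal S_j$ form a partition. At every $\theta\in\Theta$ for which the closure of $\{(Q_j^*(x,\theta))_j:x\in\mathcal X\}$ contains the $J$ coordinate vectors,*
$$\sup_G\ell_n(\theta,G)=\max_u\Phi_0(\theta,u).$$
*The right side is concave on $\Theta$.*

*Remark 1.* The exponential form is necessary for this concavity. Let $\mathcal Y$ be finite and $f_\theta$ positive and continuous in $\theta$. As in (iii), let $G$ be able to send mass into any prescribed stratum. Take the strata $\{Y=y'\}$ and $\{Y\ne y'\}$, one complete unit $(y,x)$ with $y\ne y'$, and $M$ incomplete units in the second stratum. The profile log-likelihood is
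$$\max_{0<w\le1}\big[\log\{wf_\theta(y\mid x)\}+M\log\{1-wf_\theta(y'\mid x)\}\big].$$
Wherever $f_\theta(y'\mid x)\ge1/(M+1)$, this is $\log\{f_\theta(y\mid x)/f_\theta(y'\mid x)\}$ plus a constant. Concavity for all $M$ and both orders of $y,y'$ makes the log odds affine in $\theta$.

**THEOREM 2** (Global convergence). *Assume C1–C2 and let $\hat\xi$ maximize $\Phi_\tau$. From every $\xi^0\in\Xi$, the capped EM iterates satisfy*
$$B(\hat\xi,\xi^k)\le(1-\tau)^kB(\hat\xi,\xi^0),\tag{6}$$
$$\Phi_\tau(\hat\xi)-\Phi_\tau(\xi^k)\le\min\{k^{-1},(1-\tau)^k\}\,B(\hat\xi,\xi^0),\qquad k\ge1.$$

The rate does not involve the dimension, the covariates or the number of strata. The restricted problem is quite different.

**THEOREM 3** (Hardness). *For two-phase logistic regression, it is NP-hard to compute the maximum of the restricted log-likelihood to within $1/3$. This holds with product strata, observed covariates in $\{-1,0,1\}^d$, and sampling fractions of at least $3/13$.*

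We next show that data from the model are rarely hard. Let the $n$ units be independent, with true parameters $\theta_0\in\Theta$ and $G_0$, and true design $a^0$. Bernoulli sampling from strata with probabilities $p_j$ is the case $a^0_j=1-p_j$. Let
$$D=\sup_{\theta\in\Theta}L(\theta,a^0)-L(\theta_0,a^0).$$
This is the log-likelihood ratio of a correctly specified parametric regression, so it is $O_P(1)$ in regular problems of fixed dimension.

**THEOREM 4** (Exactness). *Let $\tau>0$, and let $\delta_j>0$ satisfy $a^0+\delta\in\mathcal A_\tau$. Put $\kappa=n\min_jQ_j(\theta_0,G_0)\delta_j^2$. The probability that C1–C2 hold but the maximizer of $\Phi_\tau$ is not $\tau$-certified is at most*
$$P(D>\kappa/16)+4J(n+1)^Je^{-\kappa/16}.$$
*If $\mathcal Y$ has $K$ elements and $d\le n$, then for every $\theta_0$ and $G_0$ it is at most*
$$\big\{(enK^2/d)^{2d}+4J(n+1)^J\big\}e^{-\kappa/16}.\tag{7}$$

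For strata with $p_j\ge p$, take $\tau=\delta_j=p/2$. Fix $J$, $K$, $p$ and a lower bound on the stratum probabilities. Then (7) is exponentially small for all $d\le cn$, for some $c>0$. Outside the exceptional event, and given C1–C2, capped EM converges from any start to the exact MLE at rate $1-p/2$. No moment, compactness or eigenvalue bound is needed. In fixed models, the capped estimator inherits efficiency under the conditions of Breslow, McNeney & Wellner (2003).

*Remark 2.* The bounds also hold for stratified sampling without replacement, after multiplication by $(n+1)^J$. Suppose that $\min\{N_j,\lfloor(N_j+1)p_j\rfloor\}$ of the $N_j$ units in stratum $j$ are drawn. This number is a binomial mode, so Bernoulli sampling produces it with probability at least $1/(N_j+1)$.

Now suppose that the first phase records $Y$ itself, and that some values of $Y$ may never be sampled. Let $f_\eta(y)=\exp\{\eta'T(y)-b(\eta)\}$ be a fixed exponential family with open natural parameter space, and let $H$ be a compact convex subset of that space. The covariate $X$ is a matrix with $d$ columns. Given $X$, the density of $Y$ is $f_{X\theta_0}$, where $X\theta_0\in H$ almost surely. Units are independent, and each is complete with probability $\pi(Y)$.

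Take $\Theta=\{\theta:X_i\theta\in H,\ i\le m\}$, identifying parameters that give the same $X_1\theta,\dots,X_m\theta$. The restricted log-likelihood is again (1), where now $j=m+1,\dots,n$ labels the incomplete units, $M_j=1$, and
$$q_j(\xi)=\sum_{i\le m}\exp\{u_i+(X_i\theta)'T(Y_j)\}.$$
Put $\tilde T=(1,T')'$, $\overline f=\sup_Hf_\eta$, $\underline f=\inf_Hf_\eta$ and $s(\eta)=\int\pi f_\eta\,d\nu$.

**C3.** The matrix $\int\pi\tilde T\tilde T'f_\eta\,d\nu$ is positive definite for $\eta\in H$.

**C4.** $\int(1-\pi)|\tilde T|^2\,\overline f^{\,2}/\underline f\,d\nu<\infty$.

Let $\tilde\theta$ maximize the concave function $L_c(\theta)=\sum_{i\le m}\log\{f_{X_i\theta}(Y_i)/s(X_i\theta)\}$ on $\Theta$. Let $\xi^0$ correspond to $\tilde\theta$ and the probability weights $w_i\propto1/s(X_i\tilde\theta)$.

**THEOREM 5** (Fully recorded responses). *Assume C3–C4. There are $c,\tau>0$, depending only on $(\nu,T,H,\pi)$, such that along every sequence of true models with $d\le cn$ the following hold with probability tending to one.*

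*(i) The function $\ell$ has a unique maximizer $\hat\xi$, and no other stationary point has $\ell(\xi)\ge\ell(\hat\xi)-cn$.*

*(ii) Ordinary EM started at $\xi^0$ satisfies (6).*

Finally, we ask what it means for the certificate to fail. Let $Y$ be binary and let $Z$ take finitely many values $l$, with arbitrary cell probabilities $P_{yl}>0$. These cells are the strata, and they are Bernoulli sampled with probabilities $p_{yl}>0$. The second phase measures a variable $W$ that is *independent of $(Y,Z)$*. It has mean zero and variance one, and is unbounded above.

The working model is
$$\operatorname{logit}P(Y=1\mid Z=l,W)=\alpha'z_l+\beta W,$$
where the vectors $z_l$ include an intercept and span their space. The term $\alpha'z_l$ may be misspecified. Let $P^*_{yl}$ be the cell probabilities obtained from the true law of $Z$ and the population logistic fit with $\beta=0$. The population form of the certificate involves
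$$\pi^*_{yl}=1-(1-p_{yl})P_{yl}/P^*_{yl}.$$
Let $\hat\beta$ be a restricted MLE, and let $\lambda_n$ be the restricted log-likelihood ratio for testing $\beta=0$.

**THEOREM 6** (Breakdown).

*(i) If all $\pi^*_{yl}>0$, then $2\lambda_n\to_d(V/I)\chi_1^2$, where*
$$V=\sum_{y,l}p_{yl}P_{yl}(y-\rho_l)^2,\qquad I=\sum_{y,l}p_{yl}P_{yl}\,\rho_l(1-\rho_l),\qquad\rho_l=\frac{\pi^*_{1l}P^*_{1l}}{\sum_y\pi^*_{yl}P^*_{yl}}.$$

*(ii) If some $\pi^*_{yl}<0$, then $\liminf\lambda_n/n>0$ and $\sqrt n\,|\hat\beta|\to\infty$ almost surely.*

*(iii) In all cases and for every $\tau\in(0,1)$, the estimator $\hat\beta_\tau$ obtained by maximizing $\Phi_\tau$ is $O_P(n^{-1/2})$, and*
$$\hat\beta_\tau\,\frac{\sum_{i\le m}(W_i-\bar W)^2\hat\rho_i(1-\hat\rho_i)}{\{\sum_{i\le m}(W_i-\bar W)^2(Y_i-\hat\rho_i)^2\}^{1/2}}\to_dN(0,1).$$
*Here $\bar W$ is the mean over complete units, and $\hat\rho_i$ is the fitted probability that $Y_i=1$ given $X_i$ and selection under the design $a_\tau(\hat\xi)$.*

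## 4. EXAMPLES

**Example 2** (Binary and polychotomous logistic regression). Theorems 1, 2 and 4, including (7), apply for any strata. In the binary case, let $X=(Z,W)$ with $W$ ranging over a Euclidean space, and let the strata be defined by $Y$ and a partition of the range of $Z$. The hypothesis of Theorem 1(iii) holds whenever $W$ has a nonzero coefficient. Off the exceptional subspace, the absolute profile log-likelihood therefore coincides with a concave function, for every data set.

**Example 3** (Normal and Poisson responses). Normal regression with unknown variance is canonical in $(\beta/\sigma^2,1/\sigma^2)$. Hence Theorems 1, 2 and 4 cover strata such as $\{y\le c(x)\}$.

When $Y$ is recorded, C4 holds for Poisson responses and for normal responses with known variance. It holds for every family if all units with large $|T(Y)|$ are sampled. Theorem 5 thus covers designs that measure covariates only in the two tails of a normal response; see Lin, Zeng & Tang (2013) for such designs.

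**Example 4** (Partially classified tables). If $\mathcal X$ is a single point and $\mathcal Y$ is a contingency table, we obtain log-linear models with arbitrary, possibly non-monotone, missingness; see Haberman (1974). Under C1–C2, a root of the likelihood equations is a global maximum if
$$\sum_{j:\,y\in\mathcal S_j}M_j/(nQ_j)\le1\qquad\text{for every cell }y.$$

**Example 5** (An omitted stratifier). In Theorem 6, let $Z$ take two equally likely values with $P(Y=1\mid Z)=(1\pm\delta)/2$. Sample every cell with probability $p$, and fit only an intercept and $W$.

With $r=\delta(1-p)/p$ we find $\pi^*_{yl}=p(1\mp r)$. For $r<1$,
$$2\lambda_n\to_d\frac{1+2\delta r+r^2}{1-r^2}\,\chi_1^2.$$
For $r>1$ the test rejects with probability tending to one. With a 1% subsample, prevalences of 49.4% and 50.6% are already beyond the threshold.

## 5. DISCUSSION AND FURTHER PROBLEMS

Condition (4) can be read from the fitted stratum counts, and we suggest reporting it with every two-phase fit. If it holds, the computed root is the global maximum. If it fails, Theorem 4 points to a small second phase or a wrong model.

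Theorem 6 complements the study of contiguous misspecification by Lumley (2017). The concentration of empirical likelihood weights on an extreme observation under false constraints was described by Schennach (2007) and Ghosh & Chaudhuri (2019). Feenstra & Skovgaard (2004) discuss related spurious peaks in linkage analysis. The new points here are the exact threshold and its agreement with the boundary of the certified region.

Several questions remain. We have not tried to optimize the constants in (7), and the largest ratio $d/n$ that permits exactness is unknown. Theorem 6(i)–(ii) leaves open the critical case $\min\pi^*_{yl}=0$. Remark 1 indicates that noncanonical links need a different idea, and our results do not cover the Cox model.

## APPENDIX: PROOFS FOR SECTION 3

Gradients of $F$ are taken in $\xi$.

**LEMMA A.1.** *Assume C1–C2. The function $\Phi=\Phi_\tau$ has compact upper level sets in $\Xi$, and $\Phi+\tau q$ is concave. For $\xi,\zeta\in\Xi$ and $g=\nabla F(\xi,a_\tau(\xi))$,*
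$$\Phi(\xi)+g'(\zeta-\xi)-B(\zeta,\xi)\ \le\ \Phi(\zeta)\ \le\ \Phi(\xi)+g'(\zeta-\xi)-\tau B(\zeta,\xi).\tag{8}$$

*Proof.* We work on the open convex set $\Theta^\circ\times\mathbb R^m$. For $a\in\mathcal A_\tau$, the function $F(\cdot,a)+\tau q$ is a constant plus
$$t(\xi)-\sum_{i\le m}\int\{\pi_a(y,X_i)-\tau\}e^{u_i+\theta'T(y,X_i)}\,d\nu(y).$$
It is concave because $\pi_a\ge\tau$. The minimum $\Phi+\tau q$ is therefore concave, and being finite it is continuous. The tangent inequality for $F(\cdot,a_\tau(\xi))+\tau q$ gives the upper bound in (8).

Next set $a_j=0$ when $M_j=0$, and use $\log a_j$ as the variable otherwise. Then $F+q$ is jointly convex in $(\xi,\log a)$, and the constraints in (3) define a convex set of $\log a$. Partial minimization preserves convexity, so $\Phi+q$ is convex. It lies below the differentiable function $F(\cdot,a_\tau(\xi))+q$ and touches it at $\xi$. Its subgradient at $\xi$ must therefore be $g+\nabla q(\xi)$, which gives the lower bound in (8).

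Finally, choose $a\in\mathcal A_\tau$ with positive entries and $\sum_ja_j\le1/2$. With $v_i=u_i+b(\theta,X_i)$,
$$\Phi(\xi)\le\sum_{i\le m}\log f_\theta(Y_i\mid X_i)+\sum_{i\le m}(v_i-e^{v_i}/2)+\text{const}.$$
The first sum, extended by $-\infty$ off $\Theta$, is upper semicontinuous and concave, with a unique maximizer. Its upper level sets are thus compact. So are those of the second sum, and hence those of $\Phi$. □

**LEMMA A.2.** *Suppose $\ell_n(\theta,G)>-\infty$, and let $\xi$ correspond to $\theta$ and the weights $w_i$ of $G$. Then $q(\xi)\le n$ and*
$$\ell_n(\theta,G)\le\Phi_\tau(\xi)-\tau\{n-q(\xi)\}.$$

*Proof.* We have $nQ_j(\theta,G)=q_j(\xi)+\varepsilon(\mathcal S_j)$, where $\varepsilon$ is the measure contributed by the unobserved covariate values. Its total mass is $n-q(\xi)$. For $a\in\mathcal A_\tau$,
$$\sum_ja_j\varepsilon(\mathcal S_j)\le(1-\tau)\{n-q(\xi)\}.$$
Now $\ell_n=t(\xi)-n+\sum_jM_j\log(nQ_j)$. Apply $M\log x\le ax+M\log(M/a)-M$ to each term and minimize over $a$. □

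*Proof of Theorem 1.* Part (i) follows from Lemma A.1 and the strict convexity of $q$.

By (8), $\xi$ maximizes $\Phi_\tau$ if and only if $g'(\zeta-\xi)\le0$ for all $\zeta\in\Xi$. At a certified point $F(\cdot,a_\tau(\xi))$ touches $\ell$ from above, so $g=\nabla\ell(\xi)$. This proves the equivalence in (ii). For a certified maximizer $\hat\xi$, Lemma A.2 gives $\ell_n(\theta,G)\le\Phi_\tau(\hat\xi)=\ell(\hat\xi)$ for all $(\theta,G)$. If $\tau>0$, equality forces $\xi=\hat\xi$ and $q(\xi)=n$, which determines $(\theta,G)$.

In (iii), Lemma A.2 gives one inequality. For the other, let $u$ maximize $\Phi_0(\theta,\cdot)$. Put $\varepsilon_j=(M_j-q_j)^+$ and $N=q+\sum_j\varepsilon_j$. Since $a_0(\xi)_j=\min(1,M_j/q_j)$,
$$\Phi_0(\xi)=t(\xi)-N+\sum_jM_j\log(q_j+\varepsilon_j).$$
Let $G$ put mass $e^{u_i+b(\theta,X_i)}/N$ at each $X_i$. Let it put mass $\varepsilon_j/N$ at a point whose stratum probabilities approach the $j$th coordinate vector. Then
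$$\liminf\ell_n(\theta,G)\ge\Phi_0(\xi)+N-n-n\log(N/n)\ge\Phi_0(\xi),$$
where ties are handled by concavity of the logarithm. Partial maximization preserves concavity, which completes (iii). □

The next argument is the standard one for relatively smooth mirror descent (Bauschke, Bolte & Teboulle 2017; Lu, Freund & Nesterov 2018). Kunstner, Kumar & Schmidt (2021) applied it to EM in regions where the likelihood is concave. By Lemma A.1 it applies to $\Phi_\tau$ everywhere.

*Proof of Theorem 2.* Let $h(\zeta)$ be the left side of (8) at $\xi=\xi^k$. Up to a constant, it is the objective of Step 2. It is strictly concave and lies below $\Phi$, so it has a unique maximizer $\xi^{k+1}$. Since $h+q$ is affine, optimality gives $h(\zeta)\le h(\xi^{k+1})-B(\zeta,\xi^{k+1})$. By (8),
$$\Phi(\zeta)\le h(\zeta)+(1-\tau)B(\zeta,\xi^k)\le\Phi(\xi^{k+1})+(1-\tau)B(\zeta,\xi^k)-B(\zeta,\xi^{k+1}).$$
Taking $\zeta=\xi^k$ shows that $\Phi(\xi^k)$ is nondecreasing. Taking $\zeta=\hat\xi$ gives the geometric bounds by iteration, and the bound $k^{-1}$ by summation. □

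*Proof of Theorem 3.* Take a graph on $d$ vertices, and let $U$ be the least number of edges left uncut by a bipartition. Computing $U$ is NP-hard (Garey, Johnson & Stockmeyer 1976).

Partition $\mathbb R^d$ into the $d$ coordinate axes without the origin and the remainder. Cross this partition with $Y$. Put $h=90d^3$ and use the following data.

- At each of $\pm e_k$, there are $3h$ complete cases and $3h$ complete controls.
- On each axis, there are $20h$ incomplete cases.
- For each edge $\{k,l\}$, there are one complete case and one complete control at $e_k+e_l$.

Let $s_k=\tanh(\theta_k/2)$, and let $(1+v_k)/2$ be the fraction of the mass of axis $k$ that $G$ puts at $e_k$. The total masses of the axes and of the edge points separate from the other variables and can be maximized explicitly. Up to an explicit constant, what remains is
$$h\sum_k\gamma(s_k,v_k)-\sum_{\{k,l\}}2\log\cosh\frac{\theta_k+\theta_l}{2},\tag{9}$$
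where $\gamma(s,v)=6\log\{(1-s^2)(1-v^2)\}+20\log(1+sv)$.

Put $z=sv$, so that $(1-s^2)(1-v^2)=(1-z)^2-(s-v)^2$. The function $12\log(1-z)+20\log(1+z)$ has its maximum $\gamma^*$ at $z=1/4$, and its second derivative is at most $-8$. Hence
$$\gamma^*-\gamma(s,v)\ge4(z-\tfrac14)^2+\tfrac32(s-v)^2\ge(s^2-\tfrac14)^2.$$
The last step uses $s^2-\frac14=(z-\frac14)+s(s-v)$ and the Cauchy–Schwarz inequality.

The value $\gamma^*$ is attained at $s=v=\pm1/2$, that is, at $\theta_k=\pm\log3$. With these values a cut edge costs nothing in (9), and an uncut edge costs $c_0=2\log(5/3)>1$. The maximum of (9) is therefore at least $hd\gamma^*-c_0U$.

For arbitrary $\theta$, let $\epsilon_k=(\log3-|\theta_k|)^+$. On $[0,\log3]$ the derivative of $\tanh(\theta/2)$ is at least $3/8$, so $|s_k^2-1/4|\ge\epsilon_k/6$. The edge cost is 1-Lipschitz in $\theta_k+\theta_l$. Thus each edge left uncut by the signs of $\theta$ costs at least $c_0-\epsilon_k-\epsilon_l$. It follows that (9) is at most
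$$hd\gamma^*-c_0U+\sum_k(d\epsilon_k-h\epsilon_k^2/36)\le hd\gamma^*-c_0U+\tfrac1{10}.$$
The maximum to within $1/3$ therefore determines $U$, and the data set has polynomial size. □

**LEMMA A.3.** *Assume C1–C2 and $\tau>0$. Let $\hat\xi=(\hat\theta,\hat u)$ maximize $\Phi_\tau$, and put $\hat a=a_\tau(\hat\xi)$. Then*
$$L(\theta,\hat a)\le L(\hat\theta,\hat a)\le L(\hat\theta,a),\qquad\theta\in\Theta,\ a\in\mathcal A_\tau.\tag{10}$$

*Proof.* By (8), $\hat\xi$ satisfies the first order condition for the concave function $F(\cdot,\hat a)$. Thus $F(\xi,\hat a)\le F(\hat\xi,\hat a)\le F(\hat\xi,a)$. Maximizing over $u$ gives (10). □

**LEMMA A.4.** *In Theorem 4, if $|\mathcal Y|=K$ and $d\le n$, then $Ee^D\le(enK^2/d)^{2d}$.*

*Proof.* Condition on which units are complete and on their covariates. Their responses are independent, with probabilities $g_{\theta_0,i}$, where
$$g_{\theta,i}(y)\propto\pi_{a^0}(y,X_i)e^{\theta'T(y,X_i)}\nu\{y\}.$$
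The conditional mean of $e^D$ is at most the Shtarkov (1987) sum
$$\sum_{y_1,\dots,y_m}\sup_{\theta\in\mathbb R^d}\prod_{i\le m}g_{\theta,i}(y_i).$$

Let $N=\lceil nK^2/d\rceil$. For each $i$ and $y\ne y'$, consider $\rho=g_{\theta,i}(y)/\{g_{\theta,i}(y)+g_{\theta,i}(y')\}$. The sets $\{\theta:\rho\ge h/N\}$, $h=1,\dots,N-1$, are half-spaces or trivial. There are at most $R=n^2K^4/d$ of them in all. They divide $\mathbb R^d$ into at most $(eR/d)^d$ cells.

If $g$ and $\tilde g$ come from the same cell and the same $i$, then
$$|g(y)\tilde g(y')-\tilde g(y)g(y')|\le|\rho-\tilde\rho|\le1/N.$$
Summing over $y'$ gives $|g(y)-\tilde g(y)|\le K/N$. Each cell therefore contributes at most $(1+K^2/N)^m\le e^d$ to the Shtarkov sum. Multiplying by the number of cells gives the result. □

*Proof of Theorem 4.* Let $\mathcal F_j=\{a\in\mathcal A_\tau:a_j\ge a_j^0+\delta_j\}$. The set $\mathcal A_\tau$ contains the box $[0,a^0+\delta]$. If $\hat a$ lies in no $\mathcal F_j$, then each coordinate with $M_j>0$ can be varied in both directions. This gives $\hat a_j=M_j/q_j(\hat\xi)$, so $\hat\xi$ is certified.

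By (10), $L(\theta_0,\hat a)\le L(\hat\theta,a^0)\le L(\theta_0,a^0)+D$. Equivalently, $\Lambda(\hat a)\ge e^{-D}$, where
$$\Lambda(a)=\prod_{i\le m}\frac{s_a(X_i,\theta_0)}{s_{a^0}(X_i,\theta_0)}\prod_{j:M_j>0}\Big(\frac{a_j}{a_j^0}\Big)^{M_j}.$$
This is the likelihood ratio of the designs $a$ and $a^0$ when the responses of the complete units are discarded.

Write $Q_j=Q_j(\theta_0,G_0)$. Under the design $a$, the count $M_j$ is binomial with parameters $n$ and $a_jQ_j$. Let $E_j=\{M_j\le nQ_j(a_j^0+\delta_j/2)\}$. A binomial variable with mean $\mu$ has upper and lower tails at distance $x$ bounded by $\exp\{-x^2/(2\mu+2x/3)\}$ and $\exp\{-x^2/(2\mu)\}$. Using $a_j^0+\delta_j\le1$ and stochastic ordering, we obtain
$$P(E_j^c)\le e^{-\kappa/8},\qquad E\{\Lambda(a)1_{E_j}\}\le P_a(E_j)\le e^{-\kappa/8}\quad(a\in\mathcal F_j).$$

To handle the supremum over $a$, we use a shrinking argument from the theory of universal portfolios (Blum & Kalai 1999). Let $\mu_j$ be the uniform distribution on the compact convex set $\mathcal F_j$, within its affine hull. Let $a^*$ maximize $\Lambda$ there. The subset $(na^*+\mathcal F_j)/(n+1)$ has $\mu_j$-measure at least $(n+1)^{-J}$. On it $\Lambda\ge\Lambda(a^*)/e$, because $\Lambda$ is a product of $n$ nonnegative affine functions. Hence
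$$\sup_{\mathcal F_j}\Lambda\le e(n+1)^J\int\Lambda\,d\mu_j.$$
Markov's inequality now gives
$$P(\hat a\in\mathcal F_j,\ D\le\kappa/16)\le e^{-\kappa/8}+e(n+1)^Je^{-\kappa/16}.$$
Summing over $j$ proves the first bound. Lemma A.4 and Markov's inequality give (7). □

*Proof of Theorem 5.* We show that (8) holds for $\ell$ itself at all normalized points of high likelihood. Constants $C$ depend only on $(\nu,T,H,\pi)$.

*A compactness argument.* Give the probability measures $\Gamma$ on $H$ the bounded Lipschitz metric, under which they form a compact space. Put $f_\Gamma=\int f_\eta\,d\Gamma(\eta)$, and let $\Gamma_0$ be the law of $X\theta_0$, which may vary with $n$. Define
$$\Psi_n(\Gamma)=\frac mn\log\Gamma s+\frac1n\sum_{j>m}\log f_\Gamma(Y_j),\qquad\Sigma_n(\Gamma,\eta)=\frac1n\sum_{j>m}\Big(\tilde T\tilde T'\frac{f_\eta}{f_\Gamma}\Big)(Y_j).$$
Denote their expectations by $\Psi(\Gamma_0,\Gamma)$ and $\Sigma(\Gamma_0,\Gamma,\eta)$.

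The summands are continuous in $(\Gamma,\eta)$, and $f_{\Gamma_0}\le\overline f$. Their envelopes are integrable against $\overline f\,d\nu$. This follows from C4, from $|\log f_\Gamma|\le C|\tilde T|$, and from the fact that $H$ is a compact subset of the open natural parameter space. Thus $\Psi$ and $\Sigma$ are jointly continuous, and the two classes have finite bracketing numbers in $L_1(\overline f\,d\nu)$; see van der Vaart (1998, Example 19.8). The weak law for uniformly integrable variables gives
$$\sup_\Gamma|\Psi_n-\Psi|\to_P0,\qquad\sup_{\Gamma,\eta}|\Sigma_n-\Sigma|\to_P0,\tag{11}$$
uniformly in $\Gamma_0$.

Let $\Sigma_0(\eta)=\int\tilde T\tilde T'f_\eta\,d\nu$. By C3, there is $\tau>0$ such that
$$\int(1-\pi)\tilde T\tilde T'f_\eta\,d\nu\preceq(1-3\tau)\Sigma_0(\eta),\qquad\eta\in H.$$
The difference $\Delta(\Gamma_0,\Gamma)=\Psi(\Gamma_0,\Gamma_0)-\Psi(\Gamma_0,\Gamma)$ is a Kullback–Leibler divergence, for the experiment that reports $Y$ only for incomplete units. It vanishes only if $f_\Gamma=f_{\Gamma_0}$ almost everywhere on $\{\pi<1\}$. By compactness, there is $\gamma>0$ such that
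$$\Delta(\Gamma_0,\Gamma)\le4\gamma\quad\Longrightarrow\quad\Sigma(\Gamma_0,\Gamma,\eta)\preceq(1-2\tau)\Sigma_0(\eta)\ \text{ for all }\eta\in H.\tag{12}$$

*The starting point.* For $\xi$ with $q(\xi)=n$, put $\Gamma_\xi=\sum_{i\le m}w_i\delta_{X_i\theta}$. Condition on which units are complete and on their covariates. Let $\epsilon_i$ be $T(Y_i)$ minus its conditional mean, and let
$$Z_n=\sup_{\theta\in\Theta}\sum_{i\le m}\{X_i(\theta-\theta_0)\}'\epsilon_i.$$
The stacked vectors $X_i(\theta-\theta_0)$ lie in a subspace of dimension at most $d$ and have norm at most $C\sqrt n$. The $\epsilon_i$ are independent with bounded covariances. Projection on the subspace gives $EZ_n\le C\sqrt{nd}$, and the Efron–Stein inequality gives $\operatorname{var}Z_n\le Cn$.

By C3, the Hessian of $b+\log s$ is uniformly positive definite on $H$. Since $L_c(\tilde\theta)\ge L_c(\theta_0)$, Taylor's theorem yields
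$$n^{-1}\sum_{i\le m}|X_i(\tilde\theta-\theta_0)|^2\le CZ_n/n\le C\sqrt c+o_P(1).$$
The function $1/s$ is bounded and Lipschitz. Also $n^{-1}\sum_{i\le m}(h/s)(X_i\theta_0)=\Gamma_0h+o_P(1)$, uniformly over $h$ in the bounded Lipschitz ball. It follows that $\Gamma_{\xi^0}$ is within $Cc^{1/4}+o_P(1)$ of $\Gamma_0$. Choose $c\le\gamma$ so small that $\Delta(\Gamma_0,\Gamma_{\xi^0})\le\gamma$ with probability tending to one.

*Points of high likelihood.* When $q(\xi)=n$,
$$\ell(\xi)=L_c(\theta)+\sum_{i\le m}\log\frac{w_is(X_i\theta)}{\Gamma_\xi s}+n\Psi_n(\Gamma_\xi).$$
The first two terms are both maximized at $\xi^0$. Hence $\Psi_n(\Gamma_\xi)\ge\Psi_n(\Gamma_{\xi^0})-\gamma$ throughout
$$\mathcal R=\{\xi\in\Xi:q(\xi)=n,\ \ell(\xi)\ge\ell(\xi^0)-\gamma n\}.$$
By (11) and (12), with probability tending to one,
$$\Sigma_n(\Gamma_\xi,\eta)\preceq(1-\tau)\Sigma_0(\eta)\qquad\text{for all }\xi\in\mathcal R,\ \eta\in H.$$

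On this event fix $\xi\in\mathcal R$, and put $a_j=1/q_j(\xi)=1/\{nf_{\Gamma_\xi}(Y_j)\}$. The function
$$(v,\eta)\mapsto(1-\tau)e^{v+b(\eta)}-\sum_{j>m}a_je^{v+\eta'T(Y_j)}$$
has Hessian $e^{v+b(\eta)}\{(1-\tau)\Sigma_0(\eta)-\Sigma_n(\Gamma_\xi,\eta)\}\succeq0$ on $\mathbb R\times H$. Summing over $(v,\eta)=(u_i,X_i\theta)$ shows that $F(\cdot,a)+\tau q$ is concave on $\Xi$. This gives the upper bound in (8) for $\Phi=\ell$ and $g=\nabla\ell(\xi)$. The lower bound holds because $\ell+q$ is convex.

Since $\Theta$ is compact, $\ell$ has compact upper level sets and attains its maximum. A stationary point within $cn$ of the maximum belongs to $\mathcal R$, and by (8) it is the unique maximizer. This proves (i). Ordinary EM keeps $q=n$ and does not decrease $\ell$, so its iterates stay in $\mathcal R$. The proof of Theorem 2 then gives (ii). □

*Proof of Theorem 6.* We use the following fact (Andersen & Gill 1982, Appendix II). If random concave functions on a Euclidean space converge pointwise in probability to a finite function with a unique maximizer, then their maximizers and maxima converge in probability. Conditions C1–C2 hold eventually, almost surely.

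*Part (iii).* Write $\pi_{yl}=1-a_{yl}$ and $\eta_i=\alpha'z_{Z_i}+\beta W_i$. The first sum in (5) is
$$L_1(\theta,a)=\sum_{i\le m}\{Y_i\eta_i-\log(\pi_{0Z_i}+\pi_{1Z_i}e^{\eta_i})\}.$$
On $\mathcal A_\tau$, the function $n^{-1}L_1$ is convex and Lipschitz in $a$, with a constant free of $n$ and $\theta$. It is concave in $\theta$ and converges to a strictly concave limit. By Jensen's inequality and the independence of $W$, this limit is maximized at a point $(\alpha(a),0)$. Hence $n^{-1}\max_\theta L_1(\theta,a)$ converges uniformly to a convex function $v(a)$. The limit is the same under the restriction $\beta=0$.

By (10), $\hat a$ minimizes $\max_\theta L(\theta,a)$. Its coordinates vanish where $p_{yl}=1$. In the other coordinates the limiting criterion
$$v(a)-\sum_{y,l}(1-p_{yl})P_{yl}\log a_{yl}$$
is strictly convex and diverges as a coordinate tends to zero. So $\hat a$ converges in probability to its minimizer $a^\tau$, and $(\hat\alpha,\hat\beta_\tau)\to_P(\alpha^\tau,0)$ with $\alpha^\tau=\alpha(a^\tau)$. The solution $(\hat\alpha_0,\hat a_0)$ under $\beta=0$ has the same limit $(\alpha^\tau,a^\tau)$.

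Define $V$ and $I$ as in (i), but with $\operatorname{logit}\rho_l=z_l'\alpha^\tau+\log(\pi^\tau_{1l}/\pi^\tau_{0l})$. Put $U_n=\sum_{i\le m}(Y_i-\rho_{Z_i})W_i$, so that $U_n/\sqrt n\to_dN(0,V)$. The sum of the observed $W_i$ in each cell is $O_P(\sqrt n)$, and $EW^2=1$. Therefore, for any $(\alpha_n,a_n)\to_P(\alpha^\tau,a^\tau)$,
$$\partial_\beta L(\alpha_n,0,a_n)=U_n+o_P(\sqrt n),\qquad-n^{-1}\partial_\beta^2L(\alpha_n,\beta,a_n)\to_PI,\tag{13}$$
the latter uniformly over shrinking neighbourhoods of $\beta=0$. The score equation gives $\hat\beta_\tau=U_n/(nI)+o_P(n^{-1/2})$. After division by $n$, the two sums in the statistic converge to $I$ and $V$. This proves (iii).

*Part (i).* Under $\beta=0$, the restricted MLE of $\alpha$ is the logistic fit to the first-phase table. The corresponding $\hat G_0$ spreads the observed frequency of each value of $Z$ evenly over its complete units. Its fitted cell probabilities tend to $P^*_{yl}$, so $\bar a_{yl}\to1-\pi^*_{yl}$.

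Take $0<\tau<\min\pi^*_{yl}$. The null fit is eventually certified, so Theorem 1 gives $a^\tau=1-\pi^*$. Since $\hat a$ has the same limit, its upper constraints are inactive with probability tending to one. The full fit is then certified too, and
$$\lambda_n=L(\hat\alpha,\hat\beta,\hat a)-L(\hat\alpha_0,0,\hat a_0).$$
Applying (10) in both models yields
$$L(\hat\alpha_0,\hat\beta,\hat a)-L(\hat\alpha_0,0,\hat a)\ \le\ \lambda_n\ \le\ L(\hat\alpha,\hat\beta,\hat a_0)-L(\hat\alpha,0,\hat a_0).$$
By (13), both bounds equal $U_n^2/(2nI)+o_P(1)$. This proves (i).

*Part (ii).* Choose a cell with $\mu:=(1-p_{yl})P_{yl}>P^*_{yl}=:\mu^*$. Let $X^*$ be the covariate of a complete unit with $Z=l$ and the largest value $W^*$ of $W$. Then $W^*\to\infty$ almost surely.

Starting from the restricted null MLE, keep $\alpha$ and take
$$\beta_n=(2y-1)/\sqrt{W^*},\qquad G=(1-\epsilon)\hat G_0+\epsilon\delta_{X^*},\qquad\epsilon=\frac{\mu-\mu^*}{1-\mu^*}.$$
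The logarithm of a logistic probability is 1-Lipschitz in the linear predictor. Hence the regression terms change by at most $|\beta_n|\sum|W_i|=o(n)$. Each weight $w_i$ is multiplied by at least $1-\epsilon$. As $\hat G_0|W|$ stays bounded, each fitted cell probability is multiplied by at least $1-\epsilon-o(1)$. Since $|\beta_n|W^*\to\infty$, the fitted probability of the chosen cell tends to $(1-\epsilon)\mu^*+\epsilon=\mu$. Thus
$$\liminf\frac{\lambda_n}n\ge\mu\log\frac\mu{\mu^*}+(1-\mu)\log\frac{1-\mu}{1-\mu^*}>0.$$

Finally, replacing $\hat\beta$ by zero in the restricted MLE changes each of the $n$ log-likelihood terms by at most $|\hat\beta|\max_{i\le m}|W_i|$. So $\lambda_n\le n|\hat\beta|\max_{i\le m}|W_i|$. Finite variance gives $\max_{i\le m}|W_i|=o(\sqrt n)$ almost surely, and hence $\sqrt n\,|\hat\beta|\to\infty$. □

## REFERENCES

P. K. Andersen & R. D. Gill (1982). Cox's regression model for counting processes: a large sample study. *The Annals of Statistics*, 10, 1100–1120.

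S. Balakrishnan, M. J. Wainwright & B. Yu (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *The Annals of Statistics*, 45, 77–120.

H. H. Bauschke, J. Bolte & M. Teboulle (2017). A descent lemma beyond Lipschitz gradient continuity. *Mathematics of Operations Research*, 42, 330–348.

A. Blum & A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35, 193–205.

N. E. Breslow & K. C. Cain (1988). Logistic regression for two-stage case-control data. *Biometrika*, 75, 11–20.

N. E. Breslow & R. Holubkov (1997). Maximum likelihood estimation of logistic regression parameters under two-phase, outcome-dependent sampling. *Journal of the Royal Statistical Society Series B*, 59, 447–461.

N. E. Breslow, B. McNeney & J. A. Wellner (2003). Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. *The Annals of Statistics*, 31, 1110–1139.

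S. R. Cosslett (1981). Efficient estimation of discrete-choice models. In *Structural Analysis of Discrete Data with Econometric Applications* (C. F. Manski & D. McFadden, eds.), MIT Press, pp. 51–111.

R. J. Duffin, E. L. Peterson & C. Zener (1967). *Geometric Programming*. Wiley, New York.

B. Feenstra & I. M. Skovgaard (2004). A quantitative trait locus mixture model that avoids spurious LOD score peaks. *Genetics*, 167, 959–965.

M. R. Garey, D. S. Johnson & L. Stockmeyer (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 237–267.

S. Ghosh & S. Chaudhuri (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

P. B. Gilbert, S. R. Lele & Y. Vardi (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. *Biometrika*, 86, 27–43.

S. J. Haberman (1974). Log-linear models for frequency tables derived by indirect observation: maximum likelihood equations. *The Annals of Statistics*, 2, 911–924.

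F. Kunstner, R. Kumar & M. Schmidt (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proceedings of Machine Learning Research*, 130. arXiv:2011.01170.

J. F. Lawless, J. D. Kalbfleisch & C. J. Wild (1999). Semiparametric methods for response-selective and missing data problems in regression. *Journal of the Royal Statistical Society Series B*, 61, 413–438.

D. Y. Lin, D. Zeng & Z. Z. Tang (2013). Quantitative trait analysis in sequencing studies under trait-dependent sampling. *Proceedings of the National Academy of Sciences*, 110, 12247–12252.

H. Lu, R. M. Freund & Y. Nesterov (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28, 333–354.

T. Lumley (2017). Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.

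R. L. Prentice & R. Pyke (1979). Logistic disease incidence models and case-control studies. *Biometrika*, 66, 403–411.

S. M. Schennach (2007). Point estimation with exponentially tilted empirical likelihood. *The Annals of Statistics*, 35, 634–672.

A. J. Scott & C. J. Wild (1997). Fitting regression models to case-control data by maximum likelihood. *Biometrika*, 84, 57–71.

A. J. Scott & C. J. Wild (2001). Maximum likelihood for generalised case-control studies. *Journal of Statistical Planning and Inference*, 96, 3–27.

Y. M. Shtarkov (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 175–186.

R. Song, H. Zhou & M. R. Kosorok (2009). A note on semiparametric efficient inference for two-stage outcome-dependent sampling with a continuous outcome. *Biometrika*, 96, 221–228.

R. Tao, D. Zeng & D. Y. Lin (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. *Journal of the American Statistical Association*, 112, 1468–1476.

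A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.

A. W. van der Vaart & J. A. Wellner (2001). Consistency of semiparametric maximum likelihood estimators for two-phase sampling. *The Canadian Journal of Statistics*, 29, 269–288.
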